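# Finitely Terminating Splitting Methods for Column Diagonally Dominant Horizontal Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The projected Jacobi and Gauss–Seidel methods for horizontal linear complementarity problems converge when both matrices have positive diagonals and are strictly diagonally dominant by columns. We drop strictness and assume neither irreducibility, nor sign conditions off the diagonal, nor solvability. We modify the iterations by a truncation, a threshold and an elimination step. In exact arithmetic, the resulting methods stop after at most $9n^2$ outer cycles, where $n$ is the order of the matrices. They return a complementary pair that globally minimizes the $\ell_1$-norm of the residual, hence a solution whenever one exists. A block version needs $O(n^3)$ operations per cycle and is strongly polynomial. If the dominance condition is relaxed by any fixed factor larger than one, deciding solvability is NP-complete.

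**Keywords** Horizontal linear complementarity problem · Matrix splitting · Diagonal dominance · Finite termination · Strongly polynomial algorithm

**Mathematics Subject Classification** 65K05 · 65Y20 · 90C33

## 1 Introduction

The horizontal linear complementarity problem (HLCP) extends the linear complementarity problem (LCP) by attaching a matrix, $A$ or $B$, to each of the two complementary vectors [1,2]. Mezzadri and Galligani [3] introduced projected Jacobi and Gauss–Seidel methods that split both matrices. Their main theorems give convergence when $A$ and $B$ have positive diagonals and are strictly diagonally dominant by columns. They also treated some non-strict cases under irreducibility-type conditions. Later work covers modulus-based splittings and $H_+$-matrices [4,5], generalized irreducibility [6] and extended HLCPs [7].

These results are asymptotic, and the iterations of [3] can become arbitrarily slow as the dominance margin vanishes. Without a margin, they may cycle even if the solution is unique. The problem may then also have no solution, or a nonconvex set of solutions.

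Operation counts depending only on the dimension are known for other classes. The closest consists of the P-matrix LCPs with a known $n$-step vector [8]. Their matrices are the transposes of hidden Minkowski matrices [9]; see [10] for extensions. For absolute value equations, Chen and Xia [11] bound the number of pivots linearly when the contraction factor is fixed. Interior point bounds depend on the handicap of the problem, possibly after rescaling [12,13]. Finally, the projected Jacobi map is nonexpansive in the $\ell_1$-norm, and recent preprints [14,15] approximate fixed points of such maps on a cube in polynomial time. Their operation counts depend on the required accuracy.

We show that non-strict column dominance with positive diagonals suffices for modified splitting methods to terminate with an exact answer. The answer is a complementary pair of least $\ell_1$-residual, so unsolvable problems are covered, and bounds on the variables are allowed. The number of outer cycles is at most $9n^2$. The number of Jacobi or Gauss–Seidel sweeps within a cycle depends on the data. With a block iteration in their place, the whole computation takes $O(n^5)$ arithmetic operations. We know of no published bound of this kind, even under the strict hypothesis of [3].

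Several ingredients have classical models. Thresholds that decrease with the residual come from scaling algorithms for network flows [16,17]. The monotone block step is related to Chandrasekaran's method for Z-matrices [18], and the elimination step to purification in linear programming. The removal of one constraint at a time in Lemma 5.1 resembles the analysis of random contraction [19]. What we add are two estimates: the threshold permits only $O(n)$ reversals of direction per cycle, and the residuals left by elimination are controlled by $O(n^2)$ numbers determined by the data.

In Sect. 2, we reformulate the problem and describe the elimination and the truncation. Sections 3 and 4 introduce the thresholded iterations and the block iteration. The main theorem is proved in Sect. 5. In Sect. 6, we consider matrices that are not diagonally dominant. Section 7 contains examples, and Sect. 8 concludes the paper.

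## 2 A Piecewise Linear Formulation of HLCPs

For $A,B\in\mathbb R^{n\times n}$ and $c\in\mathbb R^n$, the problem HLCP$(A,B,c)$ asks for $x,y\in\mathbb R^n$ with

$$Ax-By=c,\qquad x\ge0,\quad y\ge0,\qquad x^Ty=0. \tag{1}$$

A pair satisfying the last three conditions is *complementary*. We call a matrix $A$ *dominant* if $a_{jj}>0$ and $a_{jj}\ge\sum_{i\ne j}|a_{ij}|$ for all $j$, and *strictly dominant* if all these inequalities are strict. Throughout, $\|\cdot\|$ is the $\ell_1$-norm or its induced matrix norm, $e_j$ is the $j$-th unit vector, $\mathbf 1$ is the vector of ones and $t^\pm=\max\{0,\pm t\}$. Arithmetic is exact, and comparisons count as operations.

Let $A,B$ be dominant, with diagonal parts $D_A,D_B$. Complementary pairs correspond bijectively to vectors $w\in\mathbb R^n$ through $x=D_A^{-1}w^+$, $y=D_B^{-1}w^-$. Put $P=I-AD_A^{-1}$ and $Q=I-BD_B^{-1}$, so that $\|P\|,\|Q\|\le1$. Then (1) becomes

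$$F(w):=(I-P)w^+-(I-Q)w^-=c. \tag{2}$$

The methods of [3] replace $w_i$ by $w_i+(c-F(w))_i$, either simultaneously (Jacobi) or in turn (Gauss–Seidel).

We work with a larger class of maps. Let $F(w)=\sum_j f_j(w_j)$, where each $f_j:\mathbb R\to\mathbb R^n$ is continuous and has a finite nonempty set $K_j\subset\mathbb R$ of *knots*. The knots divide $\mathbb R$ into *pieces*. We call $F$ a *dominant map* if, on every piece, $f_j$ is affine with a slope of the form

$$e_j-m,\qquad m_j=0,\quad \|m\|\le1 .$$

Such a map is specified by its knots, its slopes and $F(0)$. The map in (2) is dominant, with $K_j=\{0\}$.

Given a nonempty box $\Omega=\{w\in\mathbb R^n:l\le w\le u\}$, whose bounds may be infinite, we consider the generally nonconvex problem

$$\nu=\min_{w\in\Omega}\|c-F(w)\|. \tag{3}$$

Lemma 2.3 shows that the minimum is attained. For the map in (2) and $\Omega=\mathbb R^n$, problem (1) is solvable if and only if $\nu=0$.

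Every difference quotient of $f_j$ is a convex combination of its slopes. Hence, for any $w,v$, there is a matrix $M$ such that

$$F(w)-F(v)=(I-M)(w-v),\qquad \|M\|\le1. \tag{4}$$

If $\|M\|\le 1$, $g=(I-M)d$, and $s\in[-1,1]^n$ satisfies $s_id_i=|d_i|$ for all $i$, then $s^Tg\ge\|d\|-\|Md\|\ge0$. Choosing $s_i=-\operatorname{sign}g_i$ where $d_i=0$ gives

$$\sum_{i:\,d_i=0}|g_i|\le\sum_{i:\,d_i\ne0}\operatorname{sign}(d_i)\,g_i. \tag{5}$$

**Lemma 2.1** *Let $F$ be a dominant map and $r=c-F$. For all $w,v\in\mathbb R^n$,*

$$\|r(v)\|\ge\|r(w)\|-2\sum_{i:\ r_i(w)(w_i-v_i)<0}|r_i(w)|. \tag{6}$$

*Proof* Take $s_i=\operatorname{sign}(w_i-v_i)$ if $w_i\ne v_i$, and $s_i=\operatorname{sign}r_i(w)$ otherwise. By (4) and the inequality after it, $s^T(r(v)-r(w))\ge0$. Thus $\|r(v)\|\ge s^Tr(w)$, and $s^Tr(w)$ is the right-hand side of (6). □

Given $w$, let $J(w)=\{j:w_j\notin K_j\}$. Let $C$ be the matrix whose $j$-th column is the slope of $f_j$ at $w_j$ for $j\in J(w)$, and $e_j$ otherwise. We call $w$ *basic* if, for $J=J(w)$, we have $r_J(w)=0$ and $C_{JJ}$ is nonsingular. The set $J$ may be empty.

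**Lemma 2.2** (Elimination) *Let $F$ be a dominant map and $r=c-F$. From any point whose residual and pieces are known, a basic point can be reached in at most $2n$ steps and $O(n^3)$ operations. The norm $\|r\|$ does not increase, and no coordinate leaves or crosses a knot.*

*Proof* We maintain a set $J\subseteq J(w)$, initially empty, such that $r_J=0$ and $C_{JJ}$ is nonsingular. While there is an index $p\in J(w)\setminus J$, define

$$d_p=1,\qquad d_J=-C_{JJ}^{-1}C_{Jp},\qquad d_i=0\ \text{ otherwise},\qquad g=Cd.$$

Then $g_J=0$, and (5) gives $g_p\ge\sum_{i\ne p}|g_i|$. If $g_p>0$, put $t^*=r_p/g_p$. Otherwise $g=0$, and we choose $t^*$ with $w_p+t^*\in K_p$.

Move along $w+td$ from $t=0$ to $t=t^*$, stopping as soon as a coordinate in $J\cup\{p\}$ reaches a knot. The residual on this segment is $r-tg$. Its $p$-th component decreases in modulus by $|t|g_p$, so its norm does not increase. There are two possible outcomes.

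- No knot is reached. Then $g_p>0$ and the new $r_p$ is zero. We add $p$ to $J$. The enlarged matrix is nonsingular, since the Schur complement of $C_{JJ}$ in it is $g_p$.
- Some coordinates reach knots. We remove from $J$ those that belong to it, obtaining a set $J'$. The matrix $C_{J'J'}$ is nonsingular: by (5), a kernel vector of it, extended by zeros, would be a kernel vector of $C_{JJ}$.

A coordinate at a knot never moves again, and an index leaves $J$ only at a knot. Each outcome therefore occurs at most $n$ times. The inverse of $C_{JJ}$ is updated in $O(n^2)$ operations per inserted or deleted index. □

We next reduce (3) to an equation. Add the finite bounds $l_j,u_j$ to $K_j$ and put $\beta=\sum_j\max_{\kappa\in K_j}|\kappa|$. Let $\eta\in\,]0,1]$ be the least positive number among the quantities $|m_i|$ and $1-\|m\|$, taken over all slopes $e_j-m$. Define

$$R=\beta+(2/\eta)^n\big(\|c-F(0)\|+2\beta\big).$$

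Replace the infinite bounds by $\pm R$, add these to the knots as well, and call the resulting box $\Omega'$. Denoting by $\bar w$ the componentwise projection of $w$ on $\Omega'$, we define the *truncated map*

$$\Phi(w)=F(\bar w)+w-\bar w. \tag{7}$$

It is a dominant map, with slope $e_j$ outside the $j$-th side of $\Omega'$. Moreover, $\Phi(w)-w$ is bounded.

**Lemma 2.3** *The minimum in (3) is attained in $\Omega'$, and every $w\in\mathbb R^n$ satisfies*

$$\|c-F(\bar w)\|\le\nu+2\|c-\Phi(w)\|. \tag{8}$$

*Proof* Apply Lemma 2.2 to $F$, with the knots used to define $\beta$. It takes any point of $\Omega$ to a basic point $w\in\Omega$ with no larger residual. Since $\Omega'$ is compact, the first claim follows once we show that $\|w\|_\infty\le R$.

Let $J=J(w)$. Each slope can be written as

$$e_j-m=(1-\|m\|)e_j+\sum_{i\ne j}|m_i|\big(e_j-\operatorname{sign}(m_i)e_i\big).$$

Expand $\det C_{JJ}$ by multilinearity, as in matrix-tree theorems [20]. Each term is a product of $|J|$ weights, each zero or at least $\eta$, and of a determinant $\det(I-M')$ with $M'$ integral and $\|M'\|\le1$. This determinant is a nonnegative integer, since $I-tM'$ is nonsingular for $0\le t<1$. As $C_{JJ}$ is nonsingular, we get $\det C_{JJ}\ge\eta^n$. By Hadamard's inequality, the entries of $C_{JJ}^{-1}$ are then at most $(2/\eta)^n$ in modulus.

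For $j\in J$, let $\kappa_j$ be a knot bounding the piece of $w_j$, and put $\kappa_j=w_j$ otherwise. Then $C_{JJ}(w-\kappa)_J=(c-F(\kappa))_J$. Since $\|\kappa\|\le\beta$ and $\|F(\kappa)-F(0)\|\le2\beta$, it follows that $\|w\|_\infty\le R$.

Now let $w$ be arbitrary and put $c'=\Phi(w)$. We have $c'-F(\bar w)=w-\bar w$, and $(w_i-\bar w_i)(\bar w_i-v_i)\ge0$ for all $v\in\Omega'$. By Lemma 2.1, $\|c'-F(\bar w)\|\le\|c'-F(v)\|$ for all such $v$. Taking a minimizer $v$ of (3) and using the triangle inequality twice gives (8). □

It thus suffices to solve $\Phi(w)=c$. In Sects. 3–5, we write $r(w)=c-\Phi(w)$, all slopes and basic points refer to $\Phi$, and $q\ge2$ is an integer bounding the number of knots of each coordinate. For an HLCP, we can take $q=3$. Since $\Phi(w)-w$ is bounded, every set on which $r$ is bounded is itself bounded.

## 3 The Thresholded Jacobi and Gauss–Seidel Iterations for HLCPs

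Given a starting point with residual norm $\Delta>0$, fix the threshold

$$\tau=\frac{\Delta}{4n}. \tag{9}$$

A step selects some indices and, for each of them, sets

$$w_i\leftarrow w_i+\delta_i,\qquad \delta_i=\operatorname{sign}(r_i)\,(|r_i|-\tau)^+. \tag{10}$$

We put $\delta_i=0$ for the other indices. A *Jacobi sweep* is one step that selects all indices. A *Gauss–Seidel sweep* consists of $n$ steps that select $1,\dots,n$ in turn. With $\tau=0$ and no truncation, these are the iterations of [3].

The threshold leaves part of the residual in each updated equation. A coordinate can reverse its direction only after this part has been cancelled, and cancellation decreases $\|r\|$.

**Theorem 3.1** *For the truncation (7) of any dominant map, both thresholded iterations reach a point with $\|r\|\le\Delta/2$ after finitely many sweeps.*

*Proof* By (4), the residual after a step is $r'=\hat r+h$, where $\hat r=r-\delta$ and $h=M\delta$ with $\|M\|\le1$. By (10), $\|\hat r\|+\|\delta\|=\|r\|$. Define

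$$\lambda_i=\tfrac12\big(|\hat r_i|+|h_i|-|r_i'|\big)\ge0 .$$

Then $\|r'\|\le\|r\|-2\sum_i\lambda_i$. Hence the sum of all $\lambda_i$ over all steps is at most $\Delta/2$.

Moreover, $(r_i')^+=\hat r_i^++h_i^+-\lambda_i$ and $\min\{\tau,\hat r_i^+\}=\min\{\tau,r_i^+\}$. So a step decreases $\min\{\tau,r_i^+\}$ by at most $\lambda_i$. This quantity equals $\tau$ before a step that increases $w_i$, and zero before a step that decreases $w_i$. The symmetric statement holds for $r_i^-$. Each reversal of $w_i$ therefore uses at least $\tau$ of the sum of the $\lambda_i$. There are at most $\Delta/(2\tau)=2n$ reversals in all.

Consequently, every coordinate is eventually monotone. The iterates are bounded because their residuals are, so they converge and $\delta\to0$. Each sweep selects every index, so the limit satisfies $|r_i|\le\tau$ for all $i$. Its residual norm is at most $\Delta/4$, which proves the claim. □

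## 4 The Block Iteration for HLCPs

The iterations of Sect. 3 may spend many sweeps moving in the same directions. We now replace such runs by linear solves, again with the threshold (9).

Each index carries a label $s_i\in\{-1,0,1\}$ and is *active* if $s_i\neq0$. Initially, $s_i=\operatorname{sign}r_i$ if $|r_i|\ge\tau$, and $s_i=0$ otherwise. At the beginning of every step, we will have

$$s_ir_i>0\ \text{ for active } i,\qquad |r_i|<\tau\ \text{ for inactive } i. \tag{11}$$

While some index $p$ has $|r_p|>\tau$, the *block iteration* performs the following step.

1. For active $j$, let $e_j-m^j$ be the slope on the piece along which $w_j$ would move in direction $s_j$. For inactive $j$, put $m^j=0$. With $M=(m^1,\dots,m^n)$ and $S=\operatorname{diag}(s)$, form the entrywise splitting
$$SMS=G-H,\qquad G=(SMS)^+,\quad H=(SMS)^-.$$
2. Find $z\ge0$, $z\ne0$, such that
$$(I-G)z=\theta e_p, \tag{12}$$
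where $\theta=1$ if $I-G$ is nonsingular, and $\theta=0$ otherwise.
3. Replace $w$ by $w+tSz$, where $t>0$ is the first value at which one of the following events occurs:
   - (a) $|r_p|$ reaches $\tau$;
   - (b) $r_i$ reaches zero for an active $i$;
   - (c) $|r_i|$ reaches $\tau$ for an inactive $i$;
   - (d) a coordinate $w_j$ with $z_j>0$ reaches a knot.
4. Set $s_i=0$ for the indices in (b), and $s_i=\operatorname{sign}r_i$ for those in (c).

A vector $z$ as in (12) exists by the Perron–Frobenius theorem, because $G\ge0$ and $\|G\|\le1$. Either the spectral radius of $G$ is less than one and $(I-G)^{-1}\ge0$, or one is an eigenvalue with a nonnegative eigenvector. The vector $z$ vanishes at inactive indices, since the corresponding rows of $G$ are zero and $p$ is active.

**Theorem 4.1** *For the truncation (7) of any dominant map, the block iteration stops after at most $(3q+6)n$ steps, at a point with $\|r\|\le\Delta/4$. It can be carried out in $O(qn^3)$ operations.*

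*Proof* During a step, the residual is $r-t(I-M)Sz$. For active $i$, (12) gives

$$\frac{d}{dt}|r_i|=-z_i+(Gz)_i-(Hz)_i=-\theta(e_p)_i-(Hz)_i\le0. \tag{13}$$

For inactive $i$, the modulus $|r_i|$ grows at a rate of at most $(|M|z)_i$. In active rows, $|M|z$ coincides with $(G+H)z$. Summing over all rows, we obtain for the right derivative

$$\frac{d}{dt}\|r\|\le-\mathbf 1^Tz+\mathbf 1^T|M|z-2\,\mathbf 1^THz\le-2\,\mathbf 1^THz. \tag{14}$$

Some event must occur, since otherwise $r$ would be bounded on a ray. The step length is positive by (11) and $|r_p|>\tau$, and the relabeling restores (11).

We count the events, separately for each index involved.

- By (13) and rule (c), an inequality $|r_i|\le\tau$ persists once it holds. Thus (a) occurs at most $n$ times.
- A period of activity of $i$ begins with $|r_i|\ge\tau$, and $|r_i|\ge\tau$ throughout any step with $p=i$. By (13), the descent of $|r_i|$ from $\tau$ to zero is due entirely to $(Hz)_i$. By (14), the sum of $t\,\mathbf 1^THz$ over all steps is at most $\Delta/2$. Thus (b) occurs at most $\Delta/(2\tau)=2n$ times.
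- There are consequently at most $3n$ periods of activity, so (c) occurs at most $3n$ times.
- A coordinate moves monotonically during a period of activity, so (d) occurs at most $3qn$ times.

This gives at most $(3q+6)n$ steps. At the end, $|r_i|\le\tau$ for all $i$, so $\|r\|\le\Delta/4$.

Apart from solving (12), a step costs $O(n^2)$ operations. To solve (12), we maintain a diagonal 0–1 matrix $E$ such that $I+E-G$ is nonsingular, together with $W=(I+E-G)^{-1}$. Initially $E=I$. For any diagonal 0–1 matrix $E$,

$$(I+E-G)z=0\quad\Longrightarrow\quad Ez=0\ \text{ and }\ G|z|=|z|. \tag{15}$$

Indeed, $(I+E)|z|\le G|z|$, and it suffices to sum the components and use $\|G\|\le1$. In particular, changing a diagonal entry of $E$ from zero to one preserves nonsingularity.

We process changes of labels and pieces one index at a time. A change at index $j$ replaces $G$ by a matrix $G'\ge0$, with $\|G'\|\le1$, that differs from $G$ only in row and column $j$. Before making it, we set $E_{jj}=1$.

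The matrix $I+E-G'$ is then nonsingular. To see this, let $z$ be in its kernel. By (15), $Ez=0$, so $z_j=0$, and $G'|z|=|z|$. Hence $(G|z|)_i=|z_i|$ for $i\neq j$, and $\|G\|\le1$ forces $(G|z|)_j=0$. Thus $(I+E-G)|z|=0$, and $z=0$. The inverse can therefore be updated in $O(n^2)$ operations by the Sherman–Morrison–Woodbury formula.

When a direction is needed, we examine in turn the indices $j$ with $E_{jj}=1$.

- If $W_{jj}\ne1$, we reset $E_{jj}=0$ and update $W$ by the Sherman–Morrison formula.
- If $W_{jj}=1$, then $We_j$ is a nonzero kernel vector of $I+E-e_je_j^T-G$. By (15), we can stop and take $z=|We_j|$, $\theta=0$.

If we arrive at $E=0$, we take $z=We_p$, $\theta=1$. Every reset undoes an earlier setting of an entry of $E$ to one. There are thus $O(qn)$ updates in all, each costing $O(n^2)$ operations. □

## 5 Finite Termination for *A*, *B* Diagonally Dominant

We now define the complete method. Choose any $w^{(0)}\in\mathbb R^n$. While $r(w^{(k)})\ne0$, perform the following *cycle*.

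1. Put $\Delta=\|r(w^{(k)})\|$. Starting from $w^{(k)}$, run the thresholded Jacobi, thresholded Gauss–Seidel or block iteration until $\|r\|\le\Delta/2$.
2. Apply the elimination of Lemma 2.2 to $\Phi$, and call the resulting basic point $w^{(k+1)}$.

There can be exponentially many basic points. We show that their residual norms nevertheless occupy few scales.

An *assignment* is a set $Z$ of pairs $(i,\kappa)$, with $\kappa\in K_i$ and with distinct indices $i$. A vector $v$ *satisfies* $Z$ if $v_i=\kappa$ for all $(i,\kappa)\in Z$. Define

$$\rho(Z)=\inf\{\|r(v)\|:\ v\text{ satisfies }Z\}.$$

Clearly, $\rho(Y)\le\rho(Z)$ when $Y\subseteq Z$.

**Lemma 5.1** *If $w$ satisfies $Z$ and $r(w)$ vanishes outside the indices of $Z$, then $\|r(w)\|=\rho(Z)$. Moreover, every assignment with $|Z|\ge2$ satisfies*

$$\rho(Z)\le\sum_{Y\subseteq Z,\ |Y|=2}\rho(Y). \tag{16}$$

*Proof* If $v$ also satisfies $Z$, the sum in (6) is empty. This proves the first claim.

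Such a point $w$ exists for every $Z$. Indeed, fix the assigned coordinates. The remaining components of $w+r(w)$ define a bounded continuous map of the remaining coordinates, which has a fixed point by Brouwer's theorem.

We prove (16) by induction on $|Z|$, the case $|Z|=2$ being trivial. Let $|Z|\ge3$, and take $w$ as above. If $a=(i,\kappa)\in Z$ and $v$ satisfies $Z\setminus\{a\}$, only the index $i$ can occur in the sum in (6). Hence

$$\rho(Z\setminus\{a\})\ge\rho(Z)-2|r_i(w)|.$$

Summing over $a\in Z$ and applying the induction hypothesis, we find

$$(|Z|-2)\,\rho(Z)\le\sum_{a\in Z}\rho(Z\setminus\{a\})\le(|Z|-2)\sum_{Y\subseteq Z,\ |Y|=2}\rho(Y),$$

because each two-element subset lies in exactly $|Z|-2$ of the sets $Z\setminus\{a\}$. □

**Theorem 5.1** *Let $F$ be a dominant map, $\Omega$ a nonempty box and $c\in\mathbb R^n$. Let the truncation (7) have at most $q\ge2$ knots per coordinate. For every $w^{(0)}$, the following statements hold.*

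*(i) With any of the three inner iterations, $\|c-F(\bar w^{(k)})\|\le\nu+2^{1-k}\|r(w^{(0)})\|$.*

*(ii) With any of the three inner iterations, the method stops after at most $q^2n^2$ cycles. The projection $\bar w$ of its last iterate is a global minimizer of (3).*

*(iii) With the block iteration, a cycle takes $O(qn^3)$ operations and the whole method takes $O(q^3n^5)$. If the data and $w^{(0)}$ are rational, all computed numbers have encoding length polynomial in that of the input.*

*Proof* Put $\rho_k=\|r(w^{(k)})\|$. Theorems 3.1 and 4.1 and Lemma 2.2 give $\rho_{k+1}\le\rho_k/2$. Statement (i) now follows from (8), as does the optimality of $\bar w$ when $r(w)=0$.

Let $\mathcal Y$ be the family of all assignments with one or two elements. Since $q\ge2$,

$$|\mathcal Y|\le qn+q^2\binom n2\le\frac{q^2n^2}{2}.$$

Suppose that $\rho_1,\dots,\rho_N$ are positive. For $1\le k\le N$, let $Z_k$ record the coordinates of $w^{(k)}$ that are at knots. As $w^{(k)}$ is basic, $Z_k$ is nonempty and Lemma 5.1 gives $\rho_k=\rho(Z_k)$. Every $Y\subseteq Z_k$ has $\rho(Y)\le\rho_k$. By (16), or trivially if $|Z_k|=1$,

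$$1\le\sum_{Y\in\mathcal Y:\ \rho(Y)\le\rho_k}\frac{\rho(Y)}{\rho_k}.$$

We sum over $k$ and exchange the sums. For fixed $Y$, the terms that occur are at most one, and each is at most half of the next. Their finite sum is less than two. Therefore

$$N\le\sum_{Y\in\mathcal Y}\ \sum_{1\le k\le N:\ \rho_k\ge\rho(Y)}\frac{\rho(Y)}{\rho_k}<2|\mathcal Y|\le q^2n^2 .$$

So $\rho_k=0$ for some $k\le q^2n^2$, which proves (ii).

Forming $R$, $\Phi$ and the initial residual takes $O(qn^2)$ operations, with the knots given in increasing order. The operation counts in (iii) then follow from Theorem 4.1, Lemma 2.2 and (ii).

It remains to bound the encoding lengths. The maintained inverses, and the directions in which $w$ and $r$ move, are obtained from matrices built from the input slopes. They have polynomial length by Cramer's rule. The number $R$ also has polynomial length. So does every basic point, since it is determined by knots and a nonsingular linear system in the data. Thus every cycle starts from numbers whose lengths obey one polynomial bound.

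Within a cycle, every step length has the form $(\alpha-\xi)/\gamma$. Here $\xi$ is a current component of $w$ or $r$, the number $\alpha$ is $0$, $\pm\tau$ or a knot, and $\gamma$ is a nonzero component of a direction. A step therefore multiplies a common denominator of $w$, $r$, $\tau$ and the knots by an integer of polynomial length. There are $O(qn)$ steps in a cycle, so the denominators have polynomial length. The numerators do too, because $\|r\|\le\rho_0$ and $w=c-r-F(\bar w)+\bar w$ with $\bar w\in\Omega'$. □

For HLCPs, we obtain the following counterpart of [3, Theorems 2.1, 3.1 and 4.1].

**Corollary 5.1** *Let $A,B$ have positive diagonals and be diagonally dominant by columns, not necessarily strictly. For every $c$ and every starting point, each of the three methods stops after at most $9n^2$ cycles. It returns a pair minimizing $\|c-Ax+By\|$ among all complementary pairs, so it either solves (1) or shows that (1) has no solution. The block method is strongly polynomial and takes $O(n^5)$ operations. The same statements hold with bounds on the components of $x$ and $y$, provided some complementary pair satisfies them.*

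*Proof* Apply Theorem 5.1 to (2), with $q=3$. Since $t^+$ and $t^-$ are continuous and monotone in $t$, bounds on $x_i$ and $y_i$ restrict $w_i$ to a closed interval. □

**Remark 5.1** An extended HLCP with $m+1$ matrices is equivalent to a separable piecewise linear equation with $m$ knots per coordinate, whose slopes are the columns of those matrices [7, Proposition 2.1]. Suppose that all these matrices are dominant. Rescaling the unknowns and their bounds makes the diagonals equal to one, and the map is then dominant. Theorem 5.1 applies with $q=m+2$.

## 6 Results for *A*, *B* Not Diagonally Dominant

Multiplying the equation in (1) by a nonsingular matrix does not change its solutions. We say that $(A,B)$ has *hidden strict dominance* if $XA$ and $XB$ are strictly dominant for some $X\in\mathbb R^{n\times n}$.

We recall three notions. A *column representative* of $(A,B)$ takes each of its columns from the same position in $A$ or in $B$. An *$H_+$-matrix* has the form $(I-M)D$, where $D$ is positive diagonal, $M$ has zero diagonal and $|M|$ has spectral radius less than one. A *Z-matrix* has nonpositive off-diagonal entries. We also use the following known property [1, Sect. 3.11]: if $L^T$ is a hidden Minkowski matrix, there are Z-matrices $U,V$ and a vector $d>0$ with $L^TU=V$, $Ud>0$ and $Vd>0$.

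**Theorem 6.1** *Hidden strict dominance can be decided by one linear program with $O(n^2)$ variables and constraints. When it holds, (1) can be solved in $O(n^5)$ further operations, hence in polynomial time for rational data. It holds in both of the following cases:*

*(i) all column representatives of $(A,B)$ are $H_+$-matrices;*

*(ii) $B$ is nonsingular and $(B^{-1}A)^T$ is a hidden Minkowski matrix.*

*Proof* By homogeneity, the property is equivalent to the feasibility in $X$ of

$$(XA)_{jj}\ge1+\sum_{i\ne j}|(XA)_{ij}|,\qquad (XB)_{jj}\ge1+\sum_{i\ne j}|(XB)_{ij}|,\qquad j=1,\dots,n.$$

Auxiliary variables for the moduli make this system linear. A feasible $X$ is nonsingular because $XA$ is. We then apply Corollary 5.1 to HLCP$(XA,XB,Xc)$, which has a unique solution [2,3].

In case (i), associate with each column representative $M$ of $(P,Q)$ the vector $d=(I-|M|^T)^{-1}\mathbf 1>0$. As in policy iteration, choose $M$ to maximize $\mathbf 1^Td$. Suppose that the other choice $m'$ for some column $j$ satisfies $\varepsilon:=1+|m'|^Td-d_j>0$. Exchanging that column gives a matrix $M'$ and a vector $d'$ with

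$$d'-d=\varepsilon(I-|M'|^T)^{-1}e_j\ge\varepsilon e_j,$$

which contradicts maximality. Thus $d_j\ge1+|m|^Td$ for both choices $m$ of each column $j$, and $X=\operatorname{diag}(d)$ works.

In case (ii), take $U,V,d$ as above for $L=B^{-1}A$, and put $X=\operatorname{diag}(d)U^TB^{-1}$. Then $XA=\operatorname{diag}(d)V^T$ and $XB=\operatorname{diag}(d)U^T$ are Z-matrices with positive column sums. Hence they are strictly dominant. □

The dominance hypothesis of Corollary 5.1 cannot be relaxed by a constant factor unless P = NP. The proof adapts the usual reduction for absolute value equations [21].

**Theorem 6.2** *Fix a rational $\varepsilon>0$. For rational data with unit diagonals and $\|I-A\|,\|I-B\|\le1+\varepsilon$, deciding whether (1) has a solution is NP-complete.*

*Proof* Membership in NP follows by guessing the complementary pattern and solving a linear program.

Write (2) as $w=c+Pw^+-Qw^-$. Entries $P_{ij}=Q_{ij}=\alpha$ contribute $\alpha w_j$ to the $i$-th equation, while $P_{ij}=-Q_{ij}=\alpha$ contribute $\alpha|w_j|$. Given positive integers $a_1,\dots,a_N$ with maximum $a$, consider the system

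$$\xi_i=\xi_i',\qquad \xi_i'=\xi_i,\qquad \zeta_i=\zeta_i'+\frac\varepsilon2\big(|\xi_i|-1\big),\qquad \zeta_i'=\zeta_i\qquad(i=1,\dots,N),$$

$$\zeta_0=\zeta_0'+\frac{\varepsilon}{2a}\sum_{i=1}^Na_i\xi_i,\qquad \zeta_0'=\zeta_0 .$$

It has the above form, where $P,Q$ have zero diagonals and $\|P\|,\|Q\|\le1+\varepsilon$. It is solvable exactly when $\sum_ia_i\xi_i=0$ for some $\xi\in\{-1,1\}^N$. This is the NP-complete partition problem. □

## 7 Examples and Analysis

Three small examples separate Corollary 5.1 from results discussed in Sect. 1.

**Example 7.1** Let

$$A=B=\begin{pmatrix}1&-\mu\\ \mu&1\end{pmatrix},\qquad c=\begin{pmatrix}1\\0\end{pmatrix},\qquad 0<\mu\le1 .$$

The solution is unique. In the variable $w$, the Jacobi and Gauss–Seidel iterations of [3] are affine, with spectral radii $\mu$ and $\mu^2$. They become arbitrarily slow as $\mu\to1$. For $\mu=1$ and $w^{(0)}=0$, they cycle with periods four and two, respectively.

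For $\mu=1$ and the same starting point, the block method has $R=4$ and $\tau=1/8$. Its two steps lead to $(1/8,0)$ and $(1/2,-3/8)$. Elimination then passes through $(5/8,-3/8)$ and ends at $w=(1/2,-1/2)$. A single cycle thus gives the exact solution $x=(1/2,0)^T$, $y=(0,1/2)^T$.

**Example 7.2** Let $\Pi$ be the $3\times3$ cyclic shift, $(\Pi h)_i=h_{i-1}$, with indices modulo three. Put $\mu=2/3$, $A=I-\mu\Pi$ and $B=I+\mu\Pi$. These matrices are strictly dominant. We show that $(B^{-1}A)^T$ is not hidden Minkowski, so that, by [9], no $n$-step vector exists.

Otherwise, the proof of Theorem 6.1 would provide $X$ such that $XC$ is a strictly dominant Z-matrix for every column representative $C$. Such matrices have nonnegative inverses, so $h=X^{-1}\mathbf 1$ would satisfy $C^{-1}h>0$ for all these $C$. The representatives are $C=I-\mu\Pi D$ with $D=\operatorname{diag}(\pm1)$, and

$$C^{-1}=\frac{I+\mu\Pi D+\mu^2(\Pi D)^2}{1-\mu^3\det D}.$$

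Choosing the signs separately for each $i$ gives $h_i>\mu|h_{i-1}|+\mu^2|h_{i-2}|$. Summing, we get $\|h\|>\frac{10}{9}\|h\|$, which is impossible. The theory of [8] therefore does not cover even the strictly dominant case.

**Example 7.3** Let $c=0$ and

$$A=\begin{pmatrix}1&-1&-1\\-1&1&0\\0&0&1\end{pmatrix},\qquad B=\begin{pmatrix}1&-1&-1\\0&1&0\\-1&0&1\end{pmatrix}.$$

Both matrices are dominant. The pairs $x=(1,1,0)^T$, $y=0$ and $x=0$, $y=(1,0,1)^T$ solve (1), but their midpoint is not complementary. Problems with finite handicap have convex solution sets. Hence Corollary 5.1 covers problems to which bounds in terms of the handicap do not apply.

## 8 Conclusions

For HLCPs with positive diagonals, non-strict column diagonal dominance is enough for thresholded splitting methods, combined with truncation and elimination, to terminate in $O(n^2)$ cycles. They find a solution if there is one, and a complementary pair of least $\ell_1$-residual otherwise. The block version is strongly polynomial, while any fixed relaxation of the dominance condition makes solvability NP-complete.

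The analysis concerns exact arithmetic, and the bound $O(n^5)$ is proved only for the block version. We have not studied floating-point behavior or the use of sparsity. We also do not know whether the quadratic bound on the number of cycles is attained.
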